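\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{Hardness of Template-Based Piecewise Affine Regression:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of fitting data, within a given error bound, by a few
affine functions defined on boxes. Berger and Sankaranarayanan proved that it is
NP-hard already for two pieces, by transferring the hardness of switched affine
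regression. We give a shorter proof that starts from set splitting. Each element
becomes a corner of a simplex, each set becomes an average of corners, and the
least number of pieces is exactly the least number of colors. The same argument
gives strong NP-hardness for every fixed number $q\geq2$ of pieces, as well as
hardness of approximation. We also condense the optimality proof of their
top-down algorithm.
\end{abstract}

\section{Introduction}

A piecewise affine (PWA) model explains input--output data
$\{(x_k,y_k)\}_{k=1}^K$ by means of regions $H_1,\ldots,H_q$, each carrying its
own affine function. In the \emph{template-based} variant (TPWA), introduced by
\citet{berger2023}, the shape of the regions is prescribed, and the basic example
is that of axis-parallel boxes. These authors proved that TPWA regression is
NP-hard even with two boxes, and designed an algorithm that minimizes the number
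of pieces.

In this paper, we give a simpler proof of their hardness theorem
(Section~\ref{sec:complexity}). It is a single reduction from a classical
coloring problem, with one data point per element and one per constraint. One
direction averages three points, and the other counts the entries of a triple
that have a given color. The reduction uses only scalar outputs and the numbers
$0,\ldots,4$, and it treats all $q\geq2$ at once.

Next, we prove the optimality of their algorithm (Section~\ref{sec:algorithm}).
There the ideas are theirs, and we only shorten the route.

\subsection{Related work}

The proof of \citet[Appendix~A]{berger2023} has two stages.\footnote{A journal
version appeared later \citep{berger2024}. Our comparisons and numbering refer to
the 2023 arXiv version.} The first, quoted from \citet{lauer2019}, is the
NP-hardness of switched affine regression, in which there are no regions;
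\citet{lauer2016} proves it by a reduction from Partition. The second stage adds
one coordinate per data point and replaces each point by four. A pigeonhole and
convexity argument selects a region, and pairs of outputs $\pm\epsilon$ force the
relevant new coefficients to vanish. Our proof needs no intermediate regression
problem, no pigeonhole argument, and no determination of the coefficients of the
fitted functions.

We borrow three ideas. First, a data point placed between others must belong to
any convex region that contains them. This is used by \citet{berger2023}, and
earlier by \citet{lauer2015} for two regions separated by a hyperplane. Second,
encoding set splitting by unit vectors and their sums comes from the hardness
proof of \citet{blum1988} for three-node neural networks; see also
\citet{pitt1988} for Boolean formulas. Third, the sets of points that cannot
share a piece form a hypergraph whose chromatic number is a lower bound on the
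number of pieces. This is made explicit by \citet{duguet2026}, and a similar
hypergraph appears in \citet{lindsey2026}. \citet{duguet2026} also deduce, from
graph coloring with at least three colors, the NP-hardness of relaxed fitting
problems in which the hypergraph is part of the input. Our contribution is a data
set for which the coloring bound is attained by boxes, including with two colors.

\subsection{Approach at a glance}

Suppose that the elements $1,2,3$ must not all have the same color. We draw a
triangle in $\R^3$, give its corners the output $4$ and its center the output
$1$, and allow an error of $1$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
input $x=(x^1,x^2,x^3)$ & $(3,0,0)$ & $(0,3,0)$ & $(0,0,3)$ & $(1,1,1)$\\
output $y$ & $4$ & $4$ & $4$ & $1$\\
\midrule
$x^1+x^2$ on $[0,3]\times[0,3]\times[0,2]$ & $3$ & $3$ & outside & $2$\\
$x^3$ on $[0,2]\times[0,2]\times[0,3]$ & outside & outside & $3$ & $1$\\
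\bottomrule
\end{tabular}
\end{center}
No piece can take all three corners, since its value at the center would then be
at least $3$. Any other grouping of the corners is possible. The last two rows
show the pieces for the color classes $\{1,2\}$ and $\{3\}$. The reduction draws
one such triangle per constraint, all in the same simplex.

\section{Problem Statement}

Superscripts denote components of vectors, and $\chi_v$ is the $v$th unit vector.
A \emph{template} is a function $p:\R^d\to\R^h$. Its regions are the sets
$H(c)=\{x\in\R^d:p(x)\leq c\}$ with $c\in\R^h$. The regions of the
\emph{rectangular} template $p(x)=[x;-x]$ are the closed axis-parallel boxes.

\begin{problem}[TPWA regression]\label{prob:tpwa}
The input consists of data $\{(x_k,y_k)\}_{k=1}^K\subseteq\R^d\times\R^e$, a
template $p$ and a tolerance $\epsilon>0$. A solution with $q$ pieces consists of
regions $H_1,\ldots,H_q$ of $p$ that together contain all $x_k$, and affine
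functions $f_1,\ldots,f_q:\R^d\to\R^e$, such that
\begin{equation}\label{eq:fit}
\lVert y_k-f_i(x_k)\rVert_\infty\leq\epsilon\quad\text{whenever }x_k\in H_i.
\end{equation}
\end{problem}

As in \citet{berger2023}, regions may overlap, and \eqref{eq:fit} applies to
every region that contains $x_k$. The decision version asks whether at most $q$
pieces suffice. We will reduce the following problem to it.

\begin{problem}[$q$-coloring of triples]\label{prob:color}
Given $n$ and $\calT\subseteq\{1,\ldots,n\}^3$, decide whether there is a
coloring $\gamma:\{1,\ldots,n\}\to\{1,\ldots,q\}$ such that no
$(u,v,w)\in\calT$ has $\gamma(u)=\gamma(v)=\gamma(w)$.
\end{problem}

Entries of a triple may repeat, so a pair $\{u,v\}$ can be written as $(u,u,v)$.
Problem~\ref{prob:color} is NP-hard for every fixed $q\geq2$. For $q=2$, it is
Set Splitting with sets of size at most three (\citealp{lovasz1973};
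\citealp[problem SP4]{garey1979}). For $q\geq3$, it contains Graph
$q$-Colorability \citep[problem GT4]{garey1979}. The proof below uses no other
outside result.

\section{Computational Complexity}\label{sec:complexity}

The hardness theorem of \citet{berger2023} is the case $q=2$ of the first
assertion below.

\begin{theorem}[NP-hardness]\label{thm:hard}
For every fixed $q\geq2$, it is NP-hard to decide whether
Problem~\ref{prob:tpwa} with the rectangular template has a solution with at most
$q$ pieces. This remains true when $e=1$, $\epsilon=1$ and all entries of the
data lie in $\{0,1,2,3,4\}$.
\end{theorem}

\begin{proof}
Given an instance of Problem~\ref{prob:color}, take $d=n$, $\epsilon=1$ and the
data set
\[
\calD=\{(3\chi_v,\,4):1\leq v\leq n\}\;\cup\;
\{(\chi_u+\chi_v+\chi_w,\,1):(u,v,w)\in\calT\}.
\]
The data and the rectangular template can be written down in polynomial time.

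\emph{Main step:} $\calT$ is $q$-colorable iff $\calD$ has a solution with at
most $q$ pieces.

\emph{Proof of ``if direction''.}
Given a solution, give each $v$ a color $i$ such that $3\chi_v\in H_i$. Then
$f_i(3\chi_v)\geq3$ by \eqref{eq:fit}. Suppose that all entries of some
$(u,v,w)\in\calT$ have the same color $i$. The point $x=\chi_u+\chi_v+\chi_w$ is
the average of $3\chi_u$, $3\chi_v$ and $3\chi_w$. Since $H_i$ is convex and
$f_i$ is affine, we get $x\in H_i$ and $f_i(x)\geq3$. This contradicts
\eqref{eq:fit} at the data point $(x,1)$.

\emph{Proof of ``only if direction''.}
Given a valid coloring $\gamma$, define for $i=1,\ldots,q$
\[
H_i=\{x\in[0,3]^n: x^v\leq2\text{ whenever }\gamma(v)\neq i\},
\qquad
f_i(x)=\sum_{v\,:\,\gamma(v)=i}x^v.
\]
The point $3\chi_v$ lies in the box $H_i$ exactly when $i=\gamma(v)$. Its value
under $f_i$ is then $3$, which is within $1$ of the output $4$. For
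$(u,v,w)\in\calT$, the point $\chi_u+\chi_v+\chi_w$ lies in every $H_i$, because
$u,v,w$ are not all equal. Its value under $f_i$ is the number of entries of
$(u,v,w)$ with color $i$. This is $0$, $1$ or $2$, which is within $1$ of the
output $1$.
\end{proof}

Since all numbers are bounded, the problem is NP-hard in the strong sense. As
$\calD$ does not depend on $q$, the reduction also preserves the optimum.

\begin{corollary}[Hardness of approximation]
For every $\delta\in(0,1)$, it is NP-hard to approximate the least number of
pieces in Problem~\ref{prob:tpwa} with the rectangular template within a factor
$d^{1-\delta}$.
\end{corollary}

\begin{proof}
If $\calT$ lists the edges of a graph on $n=d$ vertices, the main step shows that
the least number of pieces is the chromatic number of the graph. Approximating
the chromatic number within $n^{1-\delta}$ is NP-hard \citep{zuckerman2007}.
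\end{proof}

\begin{remark}
The same reduction covers several variants. For any other rational $\epsilon>0$,
multiply the outputs by $\epsilon$. The pieces may be required to be linear, since
the functions we constructed are linear. Finally, $p$ may be any template of
polynomial size whose components are convex and include $x^1,\ldots,x^d$, such as
the octagon template. Indeed, the ``if direction'' uses only convexity. In the
``only if direction'', keep the upper bounds on the $x^v$ and choose the other
offsets so large that they exclude no data point.
\end{remark}

The value $\epsilon=0$ is outside Problem~\ref{prob:tpwa}, but the reduction of
\citet{berger2023} also applies to it. Appendix~\ref{app:exact} gives a direct
proof for that case.

\section{Optimality of the Top-down Algorithm}\label{sec:algorithm}

This section is independent of the previous one, and the template is arbitrary.
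We use the terminology of \citet{berger2023}. Write $I(c)=\{k:p(x_k)\leq c\}$. A
set $C\subseteq\{1,\ldots,K\}$ is an \emph{infeasibility certificate} if no
affine function fits the data indexed by $C$ within $\epsilon$. A set of the form
$I(c)$ is \emph{compatible} if it is not such a certificate. By \eqref{eq:fit},
a solution with $q$ pieces amounts to a cover of $\{1,\ldots,K\}$ by $q$
compatible sets. The following is their Algorithm~4 with its subroutines written
out.

\begin{algo}\label{algo:topdown}
Start with $\calS=\calV=\emptyset$ and $\calU=\{\{1,\ldots,K\}\}$, and repeat:
\begin{enumerate}
\item Let $\alpha$ and $\beta$ be the least sizes of a cover of $\{1,\ldots,K\}$
by members of $\calS$ and of $\calS\cup(\calU\setminus\calV)$, respectively
($\infty$ if there is none). If $\alpha\leq\beta$, stop and return a smallest
cover from $\calS$, or ``infeasible'' if $\alpha=\infty$. Otherwise, pick
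$I\in\calU\setminus\calV$.
\item If $I$ is compatible, insert it in $\calS$, delete its proper subsets from
$\calS$, and insert $I$ and all its subsets in $\calV$.
\item If $I$ is not compatible, \emph{split} it: choose a certificate
$C\subseteq I$, insert $I$ in $\calV$, and insert in $\calU$ the nonempty sets
among
\[
I_s=\Big\{k\in I:p^s(x_k)<\max_{\ell\in C}p^s(x_\ell)\Big\},\qquad s=1,\ldots,h.
\]
\end{enumerate}
\end{algo}

Every member of $\calU$ has the form $I(c)$, since a nonempty $I_s$ is obtained
from $I=I(c)$ by lowering $c^s$ to $\max_{k\in I_s}p^s(x_k)$.

\begin{theorem}[Optimal TPWA regression]
Algorithm~\ref{algo:topdown} terminates. It returns a smallest cover by
compatible sets if there is one, and ``infeasible'' otherwise.
\end{theorem}

\begin{proof}
If $\calU\setminus\calV$ is empty, then $\alpha=\beta$ and the algorithm stops.
Each full iteration adds a new subset of $\{1,\ldots,K\}$ to $\calV$, so the
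algorithm terminates. Consider its final state.

Let $J=I(c)$ be nonempty and compatible. Let $I$ be a smallest member of $\calU$
containing $J$; it exists because $\{1,\ldots,K\}\in\calU$. Suppose that $I$ was
split using a certificate $C$. Since $J$ is compatible, there is
$\ell\in C\setminus J$, and so $p^s(x_\ell)>c^s$ for some $s$. Then
$J\subseteq I_s\subsetneq I$ and $I_s\in\calU$, contrary to the choice of $I$.
Hence either $I\notin\calV$, or $I$ entered $\calV$ in step~2. In the latter case
$I$ is contained in a member of $\calS$, because a set leaves $\calS$ only when a
superset enters.

Thus every nonempty compatible set is contained in a member of
$\calS\cup(\calU\setminus\calV)$. Any cover by $q$ compatible sets therefore
satisfies $q\geq\beta\geq\alpha$. As the members of $\calS$ are compatible, the
theorem follows.
\end{proof}

The smallest-superset argument, the use of the certificate and the bound $\beta$
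are all due to \citet{berger2023}. Applying the argument to an arbitrary
compatible set at the stopping time makes their results on \emph{maximal}
compatible sets unnecessary for this theorem.

\section*{Conclusion}

TPWA regression with boxes contains the coloring of triples: convexity forbids
monochromatic triples, and sums of coordinates realize every valid coloring. This
gives a direct proof of NP-hardness for two pieces, and with it strong
NP-hardness and hardness of approximation. As in the original proof, the
dimension grows with the instance. This is expected, since the problem is
polynomial when the dimension, the template and the number of pieces are fixed
\citep{berger2023}.

\appendix

\section{NP-Hardness with Zero Tolerance}\label{app:exact}

The data set and the midpoint argument below are adapted from \citet{lauer2015}.

\begin{theorem}[Exact fitting]
With $\epsilon=0$ and the rectangular template, it is NP-hard to decide whether
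two pieces suffice.
\end{theorem}

\begin{proof}
Partition asks, for positive integers $a_1,\ldots,a_n$ with $n\geq2$, whether
there are signs $\sigma_v\in\{-1,1\}$ such that $\sum_v\sigma_va_v=0$. It is
NP-hard \citep[problem SP12]{garey1979}. Let $\mathbf{1}\in\R^n$ be the all-ones
vector, and take the data points $(0,0)$, $(\mathbf{1},0)$ and
$(\pm2\chi_v,2a_v)$ for $1\leq v\leq n$. We show that such signs exist iff two
pieces suffice.

\emph{Proof of ``if direction''.}
A piece containing both $2\chi_v$ and $-2\chi_v$ would contain $0$ and take the
value $2a_v\neq0$ there. So each of the two boxes contains exactly one point of
each such pair. Let $(H,f)$ be a piece with $\mathbf{1}\in H$, and define
$\sigma_v$ by $2\sigma_v\chi_v\in H$. Since $n\geq2$, every coordinate vanishes
at one of these points, so the box $H$ contains $0$. Hence $f$ is linear,
$f(\chi_v)=\sigma_va_v$, and $0=f(\mathbf{1})=\sum_v\sigma_va_v$.

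\emph{Proof of ``only if direction''.}
For $\tau\in\{-1,1\}$, use the function $x\mapsto\tau\sum_v\sigma_va_vx^v$ on the
box $\{x:-1\leq\tau\sigma_vx^v\leq2\text{ for all }v\}$. The data inputs in this
box are $0$, $\mathbf{1}$ and the points $2\tau\sigma_v\chi_v$, where the
function takes the values $0$, $0$ and $2a_v$. The two boxes together contain all
the inputs.
\end{proof}

\end{document}
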